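# Submodular Participatory Budgeting at Every Curvature: The Optimal Distortion of a Common Approval Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized participatory budgeting with $m$ projects and normalized monotone submodular utilities of curvature at most $c$. Yuan and Tang (2024) bounded the distortion of threshold approval votes by $O(\log m/(1-c))$, which gives no guarantee once a voter regards two projects as perfect substitutes. We prove that the optimal distortion of their format, in which all voters receive the same random threshold, is
$$\Theta\Big(\min\Big\{\frac{\log m}{1-c},\ \sqrt m\Big\}\Big)\qquad\text{for every }c\in[0,1].$$
For additive utilities, our lower bound closes the gap between $\Omega(\log m/\log\log m)$ and $O(\log m)$. If the threshold is instead applied to marginal values over a public reference set, which may exceed the budget, one approval ballot per voter gives distortion $O(m^{1/4}\log m)$ at every curvature. The exponent $1/4$ is optimal for that format at $c=1$. We also remove the curvature factor from Yuan and Tang's bound for ranking-by-values, and reduce it to its square root for ranking-by-marginal-values.

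## 1. Introduction

In participatory budgeting, residents vote on which public projects to fund from a limited budget. A ballot reveals only part of a voter's utility, so even a good aggregation rule loses some social welfare. The worst-case ratio between the optimal and the achieved welfare is called *distortion*. Benadè et al. (2021) used this measure to compare input formats under additive utilities. They obtained $O(\sqrt m\log m)$ for rankings and $O(\log^2m)$ for threshold approval votes, together with a lower bound of $\Omega(\log m/\log\log m)$ for the latter.

Yuan and Tang (2024) introduced the submodular version of the problem, in which projects may substitute for one another. They bounded the distortion of threshold approval votes by $O(\log m/(1-c))$, and that of two ranking formats by $O(\sqrt m\log m/(1-c))$, where $c$ is the curvature. A single pair of useful projects that are perfect substitutes forces $c=1$, and all three bounds then become infinite. We ask how much of this dependence on curvature is necessary.

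### 1.1. Our Model and Contributions

We keep the model of Yuan and Tang: costs are arbitrary, utilities are private, normalized, monotone and submodular, and rules may randomize. Write $\kappa=1/(1-c)\in[1,\infty]$. All hidden constants below are absolute, and none of our rules needs to know $c$.

| Input format | Yuan and Tang | Our upper bound | Lower bound |
|---|---|---|---|
| Threshold approval | $O(\kappa\log m)$ | $O(\min\{\kappa\log m,\sqrt m\})$ | $\Omega(\min\{\kappa\log m,\sqrt m\})$ |
| Marginal threshold approval | not studied | $O(\min\{\kappa,m^{1/4}\}\log m)$ | $\Omega(\min\{\kappa,m^{1/4}/\log m\})$ |
| Group based ranking-by-values | $O(\kappa\sqrt m\log m)$ | $O(\sqrt m\log m)$ | $\Omega(\sqrt m)$ (known) |
| Group based ranking-by-marginal-values | $O(\kappa\sqrt m\log m)$ | $O(\min\{m,\sqrt{\kappa m}\log m\})$ | $\Omega(\min\{m,\sqrt{\kappa m}\})$ |

Our main result is the first row (Theorems 3 and 4), which settles the distortion of a common threshold up to a constant factor. It improves the order of the earlier bound whenever $\kappa\log m$ grows faster than $\sqrt m$, and shows that no such improvement is possible otherwise.

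The upper bound uses a rule that reads only the $\lceil\sqrt m\rceil$ cheapest projects on each ballot. The discarded approvals are paid for by a random set chosen without looking at the votes. The lower bound hides the best projects among geometrically growing layers of decoys, at a random utility scale.

The second row (Theorem 5) goes below $\sqrt m$ by changing the question, while still collecting one approval set per voter in a single round. The last two rows (Theorems 1 and 2) improve Yuan and Tang's ranking theorems in their own formats. Logarithmic gaps remain in these three rows.

### 1.2. Additional Related Work

Latifian et al. (2026) study threshold approvals for committees of a fixed size, and obtain distortion $O(\sqrt m)$ from one fixed threshold. In their model, stand-alone values sum to one and determine the value of a committee through a public symmetric norm. In ours, costs differ and stand-alone values do not determine the value of a set. Bhaskar et al. (2018) obtain nearly optimal welfare for additive utilities in large electorates by drawing a separate threshold for each voter. That is a different format from the common threshold considered here.

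For rankings with a single winner, the optimal distortion is $\Theta(\sqrt m)$ (Boutilier et al. 2015, Ebadian et al. 2024). Committees valued by their best member are treated by Caragiannis et al. (2017) and Borodin et al. (2022). Our ranking rule is built on the proportionally fair lottery of Ebadian et al. (2024).

The exponent $1/4$ first appeared in the work of Balkanski et al. (2017), who maximize a submodular function under a cardinality constraint from polynomially many sampled values. From them we borrow the idea of measuring marginal values against a random set of about $\sqrt m$ elements. The lower bound in Section 4.4 adapts their masking construction and its layered form in Balkanski and Singer (2018). Our contribution there is that one reference set and one bit per voter and project suffice, with arbitrary costs.

## 2. Preliminaries: Submodular Function and Curvature

For a set function $f$ on $A$, write $f(a)=f(\{a\})$ and $f(a\mid S)=f(S\cup\{a\})-f(S)$. The function is *monotone* if these marginal values are nonnegative. It is *submodular* if $f(a\mid S)\ge f(a\mid T)$ whenever $S\subseteq T$ and $a\notin T$. All our functions satisfy $f(\emptyset)=0$, so monotone submodular functions are also subadditive.

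Such a function has *curvature at most $c$* if $f(a\mid S)\ge f(a)/\kappa$ for all $a\notin S$, where $1/\kappa=1-c$. In that case $f(S)\ge\sum_{a\in S}f(a)/\kappa$. The case $c=1$ imposes no restriction.

For a vector $x$ we write $x(S)=\sum_{a\in S}x_a$. The symbol $\log$ denotes the base-two logarithm.

## 3. The Model

There are $n$ voters and a set $A$ of $m\ge2$ alternatives. Alternative $a$ costs $c_a\in(0,1]$, and a set $S$ is *feasible* if $c(S)\le1$. Voter $i$ has a monotone submodular utility $f_i$ of curvature at most $c$, normalized by $f_i(A)=1$. The welfare $\mathsf{sw}(S)=\sum_if_i(S)$ is also monotone and submodular. Let $S^*$ be a feasible set of maximum welfare.

### 3.1. Group based Rankings

Let $\Gamma=1+\lceil\log m\rceil$ and $u_t=2^t/m$. Define the groups $G_0=\{a:c_a\le u_0\}$ and $G_t=\{a:u_t/2<c_a\le u_t\}$ for $1\le t<\Gamma$. One group is drawn uniformly, and every voter ranks it.

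Under *ranking-by-values*, a voter sorts the group by decreasing $f_i(a)$. Under *ranking-by-marginal-values*, she repeatedly appends an alternative of largest marginal value over those already listed. Ties are broken arbitrarily.

### 3.2. Threshold Approval Votes

The organizer announces one possibly random threshold $\alpha$. Voter $i$ reports $\rho_i=\{a:f_i(a)\ge\alpha\}$.

### 3.3. Marginal Threshold Approval Votes

The organizer announces one possibly random pair $(R,\alpha)$ with $R\subseteq A$. Voter $i$ reports
$$\rho_i=\{a:f_i(a\mid R\setminus\{a\})\ge\alpha\}.$$
The reference set $R$ is hypothetical and need not be feasible. Taking $R=\emptyset$ recovers Section 3.2.

### 3.4. Problem Formulation

A *mechanism* sees the costs, draws a question in the given format, and maps the votes to a random feasible set $Y$. Its distortion is the supremum of $\mathsf{sw}(S^*)/\mathbb E\,\mathsf{sw}(Y)$ over electorates, costs, utilities and tie-breaking. As in Yuan and Tang's welfare guarantees, the expectation covers both the question and the aggregation rule. Our lower bounds hold even for mechanisms that know $c$.

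## 4. Distortion Analysis

We begin with a rounding procedure and a baseline rule that are used for all formats.

For $Z\subseteq A$, let $\mathrm{Pack}(Z)$ split $Z$ into feasible parts by first fit and return a uniformly random part, with $\mathrm{Pack}(\emptyset)=\emptyset$. At most one part costs $1/2$ or less, so there are at most $2c(Z)+1$ parts. For $x\in[0,1]^A$, let $Z(x)$ contain each $a$ independently with probability $x_a$, and put $\mathrm{Round}(x)=\mathrm{Pack}(Z(x))$.

The next lemma collects standard sampling estimates; compare Feige et al. (2011) for part (b).

**Lemma 1.** *Let $g$ be monotone submodular with $g(\emptyset)=0$. Suppose $\sum_ac_ax_a\le\Lambda$ with $\Lambda\ge1$, and let $Y=\mathrm{Round}(x)$. Then:*

*(a) $\mathbb E\,g(Z(x))\le5\Lambda\,\mathbb E\,g(Y)$.*

*(b) If $x_a\ge p$ for all $a\in T$, then $p\,g(T)\le5\Lambda\,\mathbb E\,g(Y)$.*

*(c) $\int_0^\infty\min\{1,x(\{a:g(a)\ge\tau\})\}\,d\tau\le10\Lambda\,\mathbb E\,g(Y)$.*

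*Proof:* Let $Z=Z(x)$. Fix an order on $A$, and write $Z_{<a}$ for the elements of $Z$ preceding $a$. By subadditivity and telescoping,
$$\mathbb E\,g(Y)\ge\mathbb E\frac{g(Z)}{2c(Z)+1}=\sum_ax_a\,\mathbb E\frac{g(a\mid Z_{<a})}{2c(Z\cup\{a\})+1}.$$
Two nonincreasing functions of independent variables are nonnegatively correlated (Harris 1960). This applies to $g(a\mid Z_{<a})$ and $1/(2c(Z\cup\{a\})+1)$. By Jensen's inequality, the latter has mean at least $1/(2\Lambda+3)\ge1/(5\Lambda)$. Since $\sum_ax_a\mathbb E\,g(a\mid Z_{<a})=\mathbb E\,g(Z)$, part (a) follows.

For (b), take expectations in $g(Z)\ge\sum_{a\in Z\cap T}g(a\mid T_{<a})$ and apply (a).

For (c), use $g(Z)\ge\max_{a\in Z}g(a)$ and apply (a), noting that $Z$ meets any set $T$ with probability at least $1-e^{-x(T)}\ge\frac12\min\{1,x(T)\}$. $\square$

- **Rule B.** Ignore the votes and return $\mathrm{Round}(x^B)$, where $x^B_a=\min\{1,1/(mc_a)\}$.

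We write $W_B$ for the expected welfare of Rule B, and likewise for the other rules.

**Lemma 2.** *For $1\le K\le m$, we have $\mathsf{sw}(\{a:c_a\le1/K\})\le5(m/K)W_B$. In particular, $n\le5mW_B$.*

*Proof:* We have $\sum_ac_ax^B_a\le1$, and $x^B_a\ge K/m$ whenever $c_a\le1/K$. Apply Lemma 1(b). The last claim is the case $K=1$. $\square$

### 4.1. Group based Ranking-by-Marginal-Values

Fix the ranking that each voter would submit for each group. Let $U_i(a)$ consist of $a$ and the members of its group that voter $i$ ranks ahead of $a$. Put $\lambda=2(1+\ln 2m)$. The following lemma and its minimax argument are due to Ebadian et al. (2024); we include the proof for completeness.

**Lemma 3.** *Every nonempty group $G_t$ admits a positive probability vector $y^t$ with $\sum_i1/y^t(U_i(a))\le\lambda n$ for all $a\in G_t$.*

*Proof:* Let $y$ and $z$ range over probability vectors on $G_t$, with every $y_a\ge1/(2m)$. The function $\Phi(y,z)=\sum_i\sum_az_a/y(U_i(a))$ is continuous, convex in $y$ and linear in $z$. Given $z$, let $y$ be the average of $z$ and the uniform vector. For each voter,
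$$\sum_a\frac{z_a}{y(U_i(a))}\le2\sum_a\frac{y_a}{y(U_i(a))}\le2(1+\ln2m).$$
Indeed, her top alternative contributes $1$ to the second sum. Every other $a$ contributes at most $\ln y(U_i(a))-\ln y(U_i(a)\setminus\{a\})$, and these terms telescope. The minimax theorem now gives one $y$ with $\Phi(y,z)\le\lambda n$ for all $z$. $\square$

- **Rule R.** If $G_t$ was drawn, return $\mathrm{Round}(x^t)$, where $x^t_a=\min\{1,y^t_a/u_t\}$ on $G_t$ and $x^t_a=0$ elsewhere.

Note that $\sum_ac_ax^t_a\le1$. Call voter $i$'s ranking *$\gamma$-consistent* if $f_i(a)\le\gamma f_i(b)$ whenever she ranks $b$ ahead of $a$.

**Lemma 4.** *If all rankings are $\gamma$-consistent and $1\le\gamma\le m$, then*
$$\mathsf{sw}(S^*)\le\sqrt{\gamma m}\,\big((5+10\lambda)W_B+10\Gamma W_R\big).$$

*Proof:* Let $K=\sqrt{m/\gamma}$, so that $m/K=\gamma K=\sqrt{\gamma m}$. By Lemma 2, the alternatives of cost at most $1/K$ have welfare at most $5(m/K)W_B$. Put $S_t=\{a\in S^*\cap G_t:c_a>1/K\}$. Then $S_0=\emptyset$ and $|S_t|\le K$. It remains to bound $\sum_{i,t}f_i(S_t)$.

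Define $\mu_{it}=\sum_{a\in S_t}u_t/y^t(U_i(a))$. Since $u_t\le2c_a$ on $S_t$, Lemma 3 gives $\sum_{i,t}\mu_{it}\le2\lambda n$. Hence at most $2\lambda n/K$ pairs $(i,t)$ have $\mu_{it}>K$. Each contributes at most $1$, so by Lemma 2 they contribute at most $10\lambda(m/K)W_B$ in total.

Now suppose $\mu_{it}\le K$. For $\tau>0$, let $Q(\tau)=\{a\in S_t:f_i(a)\ge\tau\}$. If this set is nonempty, let $a$ be its lowest-ranked member. Then $\mu_{it}\ge|Q(\tau)|\,u_t/y^t(U_i(a))$. Together with $|Q(\tau)|\le K$ and $\gamma$-consistency, this gives
$$|Q(\tau)|\le K\min\{1,x^t(U_i(a))\}\le K\min\{1,x^t(\{b:f_i(b)\ge\tau/\gamma\})\}.$$
Integrating and applying Lemma 1(c), we obtain
$$f_i(S_t)\le\int_0^\infty|Q(\tau)|\,d\tau\le10\gamma K\,\mathbb E f_i(\mathrm{Round}(x^t)).$$
These pairs therefore contribute at most $10\gamma K\,\Gamma W_R$. $\square$

**Theorem 1.** *For group based ranking-by-marginal-values, choosing uniformly between Rules R and B has distortion $O(\min\{m,\sqrt{\kappa m}\log m\})$. Every mechanism in this format has distortion $\Omega(\min\{m,\sqrt{\kappa m}\})$.*

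*Proof:* Lemma 2 gives the bound $O(m)$, so assume $\kappa\le m$. If $b$ is ranked ahead of $a$ and $T$ is the set of predecessors of $b$, then
$$f_i(a)\le\kappa f_i(a\mid T)\le\kappa f_i(b\mid T)\le\kappa f_i(b).$$
Thus Lemma 4 applies with $\gamma=\kappa$.

For the lower bound, let $q=\lfloor\min\{\kappa,m\}\rfloor$ and $\ell=\lfloor\sqrt{m/q}\rfloor$. Give every alternative cost $1$, and show the mechanism the rankings of the only nonempty group. Take $\ell$ disjoint blocks of $q$ alternatives. For each block alternative $b$, create a voter who ranks $b$ first, then the rest of its block, then everything else. Thus $n=\ell q$.

Draw $a^*$ uniformly from the block alternatives, and let $D$ be its block. The voter created for $b\in D$ has utility
$$f(S)=\frac{(1-1/q)\,\mathbf 1[S\cap\{b,a^*\}\ne\emptyset]+|S\cap D|/q}{2-1/q}.$$
All other voters have utility $|S|/m$. These functions have curvature at most $1-1/q\le c$, and they are consistent with the rankings for every choice of $a^*$.

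We have $\mathsf{sw}(a^*)\ge q/2$. Any fixed alternative $a$ has welfare at most $n/m+2\cdot\mathbf 1[a\in D]+q\cdot\mathbf 1[a=a^*]$, whose mean is at most $4/\ell$. The output is independent of $a^*$, so the distortion is at least $q\ell/8\ge\sqrt{qm}/16$. $\square$

### 4.2. Group based Ranking-by-Values

Rankings by value are $1$-consistent at every curvature. Lemma 4 with $\gamma=1$ therefore gives the following theorem.

**Theorem 2.** *For group based ranking-by-values and every $c\in[0,1]$, choosing uniformly between Rules R and B has distortion $O(\sqrt m\log m)$.*

**Remark.** The lower bound $\Omega(\sqrt m)$ of Boutilier et al. (2015) already holds for additive utilities with all costs equal to $1$.

### 4.3. Threshold Approval Votes

Let $L=1+\lceil2\log m\rceil$ and $\alpha_t=2^{-t}$ for $0\le t<L$. We announce $\alpha_t$ for a uniformly random $t$, and write $\rho_i^t$ for the resulting ballots. Every $v\in[m^{-2},1]$ has a unique *level* $t$, defined by $\alpha_t\le v<2\alpha_t$. Hence
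$$v\le m^{-2}+2\sum_t\alpha_t\mathbf 1[v\ge\alpha_t]\qquad\text{for all }v\in[0,1].\tag{1}$$

We use the standard greedy knapsack algorithm. It sorts by weight per cost and returns the heavier of two sets: the longest feasible prefix, and the next alternative alone. Its output has at least half the weight of the fractional optimum.

Our mechanism chooses uniformly among Rule B and the following two rules.

- **Rule A.** Give $a$ the weight $w^t_a=\alpha_t|\{i:a\in\rho_i^t\}|$. With equal probability, return a heaviest alternative $a_t$ or the greedy knapsack solution $V_t$.
- **Rule C.** Let $K=m^{1/4}$. The *head* $H_i^t$ consists of the $\lceil\sqrt m\rceil$ cheapest alternatives in $\rho_i^t$, or all of $\rho_i^t$ if it has fewer. Put $h^t_a=\alpha_t|\{i:a\in H_i^t\}|$ and sort $A$ by decreasing $h^t_a/c_a$. Let $P_t$ be the shortest prefix of cost at least $K$, or $A$ if there is none. Return $Y_t=\mathrm{Round}(x)$, where $x_a=1/(2K)$ on $P_t$ and $x_a=0$ elsewhere.

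Rule A is essentially Yuan and Tang's knapsack rule with a longer list of thresholds. Their proof stops at the threshold $1/m$ and charges $n/m$ for all smaller values, although these can total nearly $n|S^*|/m$. Continuing to $m^{-2}$ repairs that step.

**Lemma 5.** *Every feasible set $S$ satisfies $\mathsf{sw}(S)\le5W_B+8L\min\{\kappa,|S|\}\,W_A$.*

*Proof:* Subadditivity and (1) give $\mathsf{sw}(S)\le n/m+2\sum_tw^t(S)$. Since $w^t_a\le\mathsf{sw}(a)$, we have $w^t(S)\le|S|\,\mathsf{sw}(a_t)$. If $\kappa$ is finite, we also have $w^t(S)\le2w^t(V_t)\le2\kappa\,\mathsf{sw}(V_t)$. Now use $\sum_t(\mathsf{sw}(a_t)+\mathsf{sw}(V_t))=2LW_A$ and Lemma 2. $\square$

Balancing Lemmas 2 and 5 gives only $O(\sqrt{m\log m})$ at $c=1$. Rule C removes the remaining factor.

**Lemma 6.** *For every $t$ and every feasible $S$ disjoint from $P_t$,*
$$\mathsf{sw}(P_t)\le10K\,\mathbb E\,\mathsf{sw}(Y_t)\qquad\text{and}\qquad h^t(S)\le20K\,\mathbb E\,\mathsf{sw}(Y_t).$$

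*Proof:* Since $c(P_t)\le K+1\le2K$, Lemma 1 applies with $\Lambda=1$. Part (b) gives the first inequality.

Every member of $H_i^t$ has stand-alone value at least $\alpha_t$ for voter $i$, and $|H_i^t|\le2K^2$. Part (c) therefore gives
$$10\,\mathbb Ef_i(Y_t)\ge\alpha_t\min\Big\{1,\frac{|H_i^t\cap P_t|}{2K}\Big\}\ge\frac{\alpha_t|H_i^t\cap P_t|}{2K^2}.$$
Summing over voters yields $h^t(P_t)\le20K^2\,\mathbb E\,\mathsf{sw}(Y_t)$.

If $S$ is nonempty, then $P_t\ne A$ and so $c(P_t)\ge K$. Each $a\in S$ then satisfies $h^t_a/c_a\le h^t(P_t)/c(P_t)\le h^t(P_t)/K$. As $c(S)\le1$, we get $h^t(S)\le h^t(P_t)/K$. $\square$

**Lemma 7.** *At every curvature, $\mathsf{sw}(S^*)\le30\sqrt m\,W_B+50\,m^{1/4}L\,W_C$.*

*Proof:* Let $S$ consist of the members of $S^*$ that cost more than $1/\sqrt m$ and belong to no $P_t$. Subadditivity and Lemmas 2 and 6 give
$$\mathsf{sw}(S^*)\le5\sqrt m\,W_B+10KL\,W_C+\sum_i\sum_{a\in S}f_i(a).\tag{2}$$
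We divide the pairs $(i,a)$ in the last sum into three classes. A pair is *negligible* if $f_i(a)<m^{-2}$. Otherwise $f_i(a)$ has a level $t$, and $a\in\rho_i^t$. The pair is then a *head pair* if $a\in H_i^t$, and a *tail pair* if not.

Negligible pairs contribute at most $n/m\le5W_B$. By Lemma 6, head pairs contribute at most $2\sum_th^t(S)\le40KL\,W_C$.

For tail pairs, fix a voter $i$. Let $Q(\tau)$ contain each $a\in S$ such that $(i,a)$ is a tail pair whose level $t$ satisfies $\alpha_t\ge\tau$. Her tail pairs contribute at most $2\int_0^\infty|Q(\tau)|\,d\tau$.

Suppose $Q(\tau)$ is nonempty, and let $a$ be its cheapest member, with level $t$. Feasibility of $S$ gives $|Q(\tau)|\le1/c_a$. Since $a\in\rho_i^t\setminus H_i^t$, the head contains at least $\sqrt m$ alternatives $b$ with $c_b\le c_a$ and $f_i(b)\ge\tau$. Because $c_a>1/\sqrt m$, each of them has $x^B_b\ge1/(mc_a)$, and
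$$\min\{1,x^B(\{b:f_i(b)\ge\tau\})\}\ge\frac1{\sqrt m\,c_a}\ge\frac{|Q(\tau)|}{\sqrt m}.$$
By Lemma 1(c), her tail pairs contribute at most $20\sqrt m\,\mathbb Ef_i(\mathrm{Round}(x^B))$. All tail pairs together thus contribute at most $20\sqrt m\,W_B$. Substituting the three bounds into (2) completes the proof. $\square$

**Theorem 3.** *For threshold approval votes and every $c\in[0,1]$, choosing uniformly among Rules A, B and C has distortion $O(\min\{\kappa\log m,\sqrt m\})$.*

*Proof:* The expected welfare is $(W_A+W_B+W_C)/3$. Lemma 5 with $S=S^*$ gives $O(\kappa\log m)$. Lemma 7 gives $O(\sqrt m)$, since $m^{1/4}L=O(\sqrt m)$. $\square$

We next show that no other threshold distribution or aggregation rule improves on this by more than a constant factor.

**Theorem 4.** *Let $m\ge16$, $n\ge1$ and $c\in[0,1]$. There is a cost vector on which every threshold approval mechanism with a common threshold has distortion $\Omega(\min\{\kappa\log m,\sqrt m\})$.*

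*Proof:* Set
$$J=\Big\lfloor\frac{\log m}4\Big\rfloor,\qquad q=\Big\lfloor\min\Big\{\kappa,\frac{\sqrt{m/8}}J\Big\}\Big\rfloor,\qquad k=qJ,\qquad r=\lceil\log J\rceil.$$
Then $q\ge1$, $J\le2^r<2J$, and $\frac12\min\{\kappa J,\sqrt{m/8}\}\le k\le\sqrt{m/8}$. It suffices to prove a lower bound of $k/13$.

*The instance.* Fix a set $D$ of $qk(2^{r+1}-1)$ alternatives, so that $|D|<4k^2\le m/2$. Members of $D$ cost $1/k$, and all other alternatives cost $1$. Make the following uniform random choices:

- a partition of $D$ into layers $D_0,\dots,D_r$ with $|D_s|=qk2^s$;
- a subset $T\subseteq D_0$ of size $k$;
- independently, a scale $j\in\{1,\dots,J\}$.

Put $v=4^{-j}/k$. Then $4kv\le1$ and $v\ge1/(k\sqrt m)\ge2/m$. For $a\in D_s$ let $w_a=4^{-s}v$. Let $e_a=w_a$ on $T$ and $e_a=w_a/q$ on $D\setminus T$. Every voter has the utility
$$f(S)=e(S\cap D)+\Big(1-\frac1q\Big)\max_{a\in S\cap(D\setminus T)}w_a+\beta\,|S\setminus D|,$$
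where an empty maximum is zero and $\beta$ is chosen so that $f(A)=1$. We have
$$e(D)\le kv+\sum_{s=0}^rk2^{-s}v\le3kv.\tag{3}$$
Hence $f(D)\le4kv\le1$ and $0\le\beta\le2/m\le v$. The number $\beta$ depends on the random choices only through $j$.

The function $f$ is monotone and submodular. Each $a\in D$ has stand-alone value $w_a$ and marginal value at least $w_a/q$, and $f$ is additive in the other alternatives. So the curvature is at most $1-1/q\le c$.

The set $T$ is feasible and $f(T)=kv$. Any feasible set $S$ consists either of one alternative outside $D$ or of at most $k$ members of $D$. In both cases,
$$f(S)\le v+e(S\cap D).\tag{4}$$

*What the ballot reveals.* Fix all random choices of the mechanism, including $\alpha$, and condition on $j$. The part of the ballot outside $D$ is then fixed. Its part $X$ inside $D$ is either empty or equal to $D_0\cup\dots\cup D_{s(j)}$, where the case and the index $s(j)$ are determined by $j$. Put $s(j)=\infty$ in the empty case.

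Given $X$, the output $S$ is fixed, while the distribution of $e$ is invariant under permutations of $X$ and of $D\setminus X$. By (3), each $a\in X$ satisfies
$$\mathbb E[e_a\mid j,X]\le\frac{3kv}{|X|}\le\frac{3v}q\,2^{-s(j)}.$$
If $D\setminus X$ is nonempty, it contains $D_r$. So each $a\in D\setminus X$ satisfies $\mathbb E[e_a\mid j,X]\le3kv/|D_r|\le3v/k$. Using (4) and $k/q=J$, we obtain
$$\mathbb E[f(S)\mid j]\le v\big(4+3J\,2^{-s(j)}\big).$$

*Averaging over the scale.* For $s<r$, the equality $s(j)=s$ means $4^{-j-s-1}<k\alpha\le4^{-j-s}$, which holds for at most one $j$. Hence $\sum_j2^{-s(j)}\le2+J2^{-r}\le3$, and
$$\mathbb E\frac{f(S)}{f(T)}\le\frac1{kJ}\sum_{j=1}^J\big(4+3J\,2^{-s(j)}\big)\le\frac{13}k.$$
The same bound holds after averaging over the mechanism's random choices. Some utility $f$ in our family therefore has $\mathbb Ef(S)\le13f(T)/k$. $\square$

**Remark.** At $c=0$ we have $q=1$, and $f$ is additive. The optimal distortion of a common threshold in additive participatory budgeting is thus $\Theta(\log m)$. Our instance uses two cost values, and we make no claim about equal costs.

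### 4.4. Marginal Threshold Approval Votes

Keep $K=m^{1/4}$ and the thresholds $\alpha_t$. Let $X=\{a:c_a\le1/K\}$, and let $R$ contain each member of $X$ independently with probability $p=1/K^2$. Then $\mathbb E\,c(R)\le pm/K=K$.

Announce $(R,\alpha_t)$ for an independent uniform $t$. From the ballots, compute for $a\in X$ and $\theta\ge0$
$$z^t_a=\alpha_t\,|\{i:f_i(a\mid R\setminus\{a\})\ge\alpha_t\}|,\qquad T^t_\theta=\{a\in X:z^t_a>\theta c_a\}.$$
Let $\theta_t$ be the least $\theta\ge0$ with $c(T^t_\theta)\le K$, and put $N_t=T^t_{\theta_t}$.

- **Rule D.** With equal probability, return $\mathrm{Pack}(R)$, $\mathrm{Pack}(N_t)$, or the greedy knapsack solution $V'_t$ on the ground set $R$ with weights $z^t$.

Alternatives with large marginal values over $R$ may still be redundant with one another. Inside $R$, however, the weights give a lower bound on welfare. For $V\subseteq R$, submodularity gives
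$$z^t(V)\le\sum_{a\in V}\mathsf{sw}(a\mid R\setminus\{a\})\le\mathsf{sw}(V).\tag{5}$$
The next lemma shows that $R$ contains enough heavy alternatives in expectation, even though the weights themselves depend on $R$.

**Lemma 8.** *For every $t$, we have $\mathbb E\,\theta_t\le6K\,\mathbb E\,\mathsf{sw}(V'_t)$.*

*Proof:* Fix $t$ and $\theta$. Write $T(R)=T^t_\theta$ and $\phi(R)=c(T(R)\cap R)$. Whether $a\in T(R)$ depends only on $R\setminus\{a\}$. Submodularity gives $T(R\cup\{a\})\subseteq T(R)$, so $\phi(R\cup\{a\})\le\phi(R)+1$. Using $\min\{1,\phi\}=\phi/\max\{1,\phi\}$, we obtain
$$\mathbb E\min\{1,\phi(R)\}=p\sum_{a\in X}c_a\,\mathbb E\frac{\mathbf 1[a\in T(R)]}{\max\{1,\phi(R\cup\{a\})\}}\ge p\,\mathbb E\frac{c(T(R))}{1+\phi(R)}.$$
The right side is at least $\frac1{2K}\Pr[c(T(R))>K,\ \phi(R)\le1]$. Also, $\Pr[\phi(R)>1]\le\mathbb E\min\{1,\phi(R)\}$. Combining the two cases,
$$\Pr[c(T^t_\theta)>K]\le3K\,\mathbb E\min\{1,c(T^t_\theta\cap R)\}.$$
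Integrate over $\theta\ge0$. The left side becomes $\mathbb E\,\theta_t$. On the right, $\int_0^\infty\min\{1,c(T^t_\theta\cap R)\}\,d\theta$ is the fractional knapsack optimum on $R$, which is at most $2z^t(V'_t)$. Now apply (5). $\square$

**Theorem 5.** *For marginal threshold approval votes and every $c\in[0,1]$, choosing uniformly among Rule A (with an empty reference set), Rule B and Rule D has distortion $O(\min\{\kappa,m^{1/4}\}\log m)$. For $m\ge16$, every mechanism in this format has distortion $\Omega(\min\{\kappa,m^{1/4}/\log m\})$.*

*Proof:* The rule is drawn before the question, so each voter submits only one ballot. Lemma 5 gives the bound $O(\kappa\log m)$. Since $|S^*\setminus X|\le K$, it also gives $\mathsf{sw}(S^*\setminus X)\le5W_B+8KL\,W_A$.

Fix $R$, and let $S'=(S^*\cap X)\setminus(R\cup\bigcup_tN_t)$. Every $a\in S'$ has $z^t_a\le\theta_tc_a$ for all $t$, so $z^t(S')\le\theta_t$. By submodularity and (1),
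$$\begin{aligned}\mathsf{sw}(S^*\cap X)&\le\mathsf{sw}(R)+\sum_t\mathsf{sw}(N_t)+\sum_{a\in S'}\mathsf{sw}(a\mid R)\\&\le\mathsf{sw}(R)+\sum_t\mathsf{sw}(N_t)+\frac nm+2\sum_t\theta_t.\end{aligned}$$
Take expectations. Lemma 1(a) gives $\mathbb E\,\mathsf{sw}(R)\le5K\,\mathbb E\,\mathsf{sw}(\mathrm{Pack}(R))$. Since $N_t$ splits into at most $3K$ parts, $\mathbb E\,\mathsf{sw}(N_t)\le3K\,\mathbb E\,\mathsf{sw}(\mathrm{Pack}(N_t))$. With Lemmas 2 and 8, these yield
$$\mathsf{sw}(S^*\cap X)\le5W_B+36KL\,W_D.$$
This proves the upper bound.

For the lower bound, let $k=\lfloor m^{1/4}\rfloor\ge2$ and $\ell=1+\lceil\log k\rceil$, and give every alternative cost $1/k$. Draw a uniform set $U\subseteq A$ of size $k^2$ and a uniform subset $T\subseteq U$ of size $k$. Define
$$g(S)=\min\Big\{k,\ \frac{|S|}k+\min\{\ell,|S\setminus U|\}+\min\{\ell,|S\cap(U\setminus T)|\}+|S\cap T|\Big\},$$
$$F(S)=\Big(1-\frac1\kappa\Big)g(S)+\frac1\kappa\Big(1+\frac1k\Big)|S|.$$
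The function $g$ is monotone and submodular, being a truncation of such a function. All its singleton values equal $1+1/k$, so $F$ has curvature at most $c$. Every voter has utility $F/F(A)$. The number $F(A)$ does not depend on $(U,T)$, and $F(T)\ge k$.

Fix the mechanism's random choices, including $R$. If $|R|>k^2$, then $g(R\setminus\{a\})=g(R\cup\{a\})=k$ for all $a$, so the ballot does not depend on $(U,T)$. If $|R|\le k^2$, then
$$\Pr[|R\cap U|\ge\ell]\le\binom{k^2}{\ell}\Big(\frac{k^2}m\Big)^\ell\le\frac1{\ell!}\le\frac1k.$$
When $|R\cap U|<\ell$, the last two terms in $g(S)$ sum to $|S\cap U|$ for every $S\subseteq R\cup\{a\}$. The ballot then depends only on $U$.

Thus, outside an event of probability at most $1/k$ that is determined by $U$, the output $S$ is independent of $T$ given $U$. In that case $\mathbb E[\,|S\cap T|\mid U\,]\le1$. Since $g\le k$, it follows that $\mathbb E\,g(S)\le2\ell+3$ and $\mathbb EF(S)\le2\ell+3+2k/\kappa$. The distortion is therefore at least $k/(2\ell+3+2k/\kappa)$. $\square$

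## 5. Conclusion

With one common threshold on stand-alone values, the optimal distortion of randomized submodular participatory budgeting is $\Theta(\min\{\log m/(1-c),\sqrt m\})$. At $c=1$, this is within a logarithmic factor of the distortion of ranking-by-values, so the large advantage of threshold votes under additive utilities disappears. Applying the threshold to marginal values restores a polynomial advantage.

The logarithmic gaps for the two ranking formats and for marginal thresholds remain open. It would also be useful to know what marginal ballots can achieve when the reference set must itself be feasible.
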